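# Rate-Optimal Confidence Intervals for the Test Error of the Least Squares Classifier in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how precisely a training set of size $n$ determines the test error of the least squares classifier fitted to it, when the number of features $p$ is comparable to $n$. The observations are iid from an arbitrary distribution, and a nonrandom ridge penalty is allowed. We prove that the minimax expected length of a confidence interval is of order $\min(p/n,1)$ whenever $n$ is large and $p\ge n^{1-1/330}$. In particular, if $p/n\to\gamma\in(0,1]$, the optimal length is of order $\gamma$, whereas uniform convergence gives $\sqrt\gamma$. The lower bound applies to every procedure and already holds when each class is a mixture of two very ill-conditioned normal distributions. Hence the test error can be estimated uniformly consistently if and only if $p/n\to0$. The upper bound needs no margin or stability condition. It is attained by an interval whose length is the proportion of points with leverage close to one, plus a vanishing term. That term vanishes slowly, so the construction is of theoretical interest only.

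Keywords: Classification, Test Error, Confidence Intervals, Minimax Rates, Leverage, Non-Regular Asymptotics

## 1 Introduction

The test error of a fitted classifier is the probability that it mislabels a new observation, given the training set. If all of the data were used for fitting, inference about this random quantity must reuse them. Laber and Murphy (2011) showed that the problem is non-regular even for linear classifiers with a fixed number of features. Their adaptive confidence interval uses a pretest to find the points that may lie on the decision boundary, and takes the worst case over all linear classifications of those points. They left open the case in which $p$ is comparable to or larger than $n$, and anticipated that the worst case would then have to be restricted. We treat that case for squared error loss, the main loss in their study.

Existing positive results are of two kinds. Uniform convergence gives distribution-free intervals with length of order $\sqrt{p/n}$ (Vapnik and Chervonenkis 1971; Devroye and Lugosi 2001). Cross-validation can be much more accurate when the loss of the fitted rule is stable (Devroye and Wagner 1979; Kearns and Ron 1999; Bayle et al. 2020). In proportional dimension its accuracy has been established under smoothness and design conditions (Rahnama Rad et al. 2020), and Park and Lee (2026) develop inference for the realized error in a logistic model. For the 0–1 loss, however, a stable score need not have a stable sign. Stability of the score alone controls a margin version of the error (Bousquet and Elisseeff 2002).

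The negative results that we know of concern other targets or other learners. Luo and Barber (2024) study black-box tests about the error averaged over training sets, and Nachum et al. (2026) bound the accuracy of $k$-fold cross-validation. Closest to our lower bound are Gastpar et al. (2024) and Feldman et al. (2026), who exhibit rules whose realized error no estimator can recover. Their examples include learners of linear functions over finite fields and selection among exponentially many coordinates. They do not cover ordinary least squares with, say, a hundred observations per feature.

We show that the optimal length in proportional dimension is of order $p/n$. Thus no form of cross-validation, bootstrap or analytic correction is uniformly consistent at any positive ratio $p/n$. On the other hand, all of the uncertainty that persists in the limit comes from points with leverage close to one. It suffices to take the worst case over these points. The error on the remaining points can be estimated consistently, even if all of them lie arbitrarily close to the decision boundary.

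Section 2 states the main theorem and describes the two difficulties behind it. Section 3 constructs the interval and gives its properties and the matching lower bound. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Motivation

Let $(X_i,Y_i)$, $i\le n$, be iid from a distribution $P$ on $\mathbb R^p\times\{-1,1\}$, and put $U_i=Y_iX_i$. Fix a nonrandom $\lambda\ge0$, which may depend on $n$ and $p$. Let
$$\hat\beta\in\arg\min_{\beta}\ \sum_{i=1}^n(1-U_i^t\beta)^2+\lambda\|\beta\|^2,\qquad \tau=P1_{YX^t\hat\beta<0}.$$
Any measurable choice of minimizer is allowed. We write $P$ for probability over a new observation, and $\Pr$ and $\mathbb E$ for probability and expectation over everything.

An interval $I$ is a possibly randomized function of the training set. Define
$$\mathcal L_\alpha(n,p)=\inf\Big\{\sup_P\mathbb E|I|\ :\ \inf_P\Pr(\tau\in I)\ge1-\alpha\Big\}.$$

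**Theorem 2.1.** *For each $\alpha\in(0,1)$ there are positive constants $c,C,p_0$, depending only on $\alpha$, such that for all $\lambda\ge0$ and $p\wedge n\ge p_0$,*
$$c\,\frac{p\wedge n}{n}\ \le\ \mathcal L_\alpha(n,p)\ \le\ \frac{p\wedge n}{n}+Cn^{-1/330}.$$

Consequently $\mathcal L_\alpha(n,p_n)\to0$ if and only if $p_n/n\to0$. Length of order $n^{-1/2}$ is impossible once $p/\sqrt n\to\infty$.

The first difficulty is interpolation. With $N$ points and $N$ features the fit is exact, and no residual is left to reveal its error. It may seem that this requires $p$ to be close to $n$. However, a subpopulation with mass of order $p/n$ can be interpolated while the rest of the sample acts as a small penalty. If the scales of its features decay quickly, the fit uses exactly as many features as the subpopulation has sampled points, whatever that random number is. The error on this subpopulation then depends on a quantity that the sample does not reveal.

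The second difficulty is that small leverage does not make predicted labels stable. Take $p=1$, and let $U=-(n-3/2)$ with probability $1/n$ and $U=1$ otherwise. With probability tending to $e^{-1}$, exactly one negative point is sampled. Then $\sum U_i=1/2$ and $\tau=1/n$. Every positive point has leverage $O(n^{-2})$, yet deleting any one of them reverses the classifier, and the leave-one-out error equals one.

In this example almost all points have the same effect on the score, so the sample size itself produces a near tie. In high dimension such a tie can be combined with overfitting, and then the training error fails too. We will show that the *order* of suitably normalized scores stays stable even when their signs do not. This reduces the problem to locating one threshold.

## 3 Leverage-adaptive confidence interval

We first construct the interval and state its coverage and length. We then show that the length cannot be improved, and comment on the tuning parameter.

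### 3.1 Construction of the interval

For an index set $S$, let $\beta_S$ be a penalized least squares fit to the points in $S$, and put
$$\Sigma_S=\lambda I+\sum_{i\in S}U_iU_i^t,\qquad f_S(u)=u^t\beta_S,\qquad k_S(u,v)=u^t\Sigma_S^+v .$$
Set $k_S(u,u)=\infty$ if $u$ is outside the range of $\Sigma_S$. If $u$ is added to $S$, its leverage is $k_S(u,u)/(1+k_S(u,u))$, read as $1$ in the infinite case. We write $f_j,k_j$ for $f_{S_j},k_{S_j}$, and $f(u)=u^t\hat\beta$ for the full fit.

Let
$$h=\lfloor n^{1/330}\rfloor,\qquad M=h^{39},\qquad m=h^3 .$$
Throughout Sections 3.1 and 3.2, $n$ is large enough that $h\ge100$. Call the last $M$ observations the *block*, and let $S_0$ index the others.

**Step 1: pretest for leverage.** Call $u$ *high* if $k_0(u,u)>h$, and *low* otherwise. Let $\hat\nu$ be the proportion of high points in the block. Add these points to $S_0$ to form $S_1$.

**Step 2: pretest for the boundary.** Call a low point $u$ *far* if $|f_1(u)|>1/2$, and *near* otherwise. Let $\hat\pi_-$ be the proportion of block points that are far and have $f_1<0$. Let $\hat\pi_0$ be the proportion that are near.

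**Step 3: error among near points.** If $\hat\pi_0<1/h$, put $\hat e=0$. Otherwise let $V_0,\dots,V_m$ be the last $m+1$ near points of the block, and let $S_2$ index the entire sample without them. Let $r_j=1-f(V_j)$, and define
$$w(u)=|k_2(u,V_0)|.$$
Call a near point $u$ *fragile* if $w(u)>0$ and $|f_2(u)|\le48h^4w(u)$. Divide the fragile points into two classes according to the sign of $k_2(u,V_0)$. For fragile $u$ put
$$g(u)=f_2(u)/w(u),\qquad \kappa(u,v)=k_2(u,v)/w(u).$$
The normal equations, in the form (A.1) below, give
$$G(u):=f(u)/w(u)=g(u)+\sum_{j=0}^m r_j\,\kappa(u,V_j).\tag{1}$$

At $u=V_i$, the term $\kappa(V_i,V_i)$ measures the effect of a point on itself. We replace it by the effect of that point on a neighbor in the ranking. Within each class, sort the fragile points among $V_1,\dots,V_m$ by $g$. Pair the first with the second, the third with the fourth, and so on. For a pair $(V_i,V_l)$ define
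$$G_{il}=\frac{g(V_i)+g(V_l)}2+\sum_{j\ne i}r_j\,\kappa(V_i,V_j)+r_i\,\kappa(V_l,V_i).\tag{2}$$
Then put
$$\hat e=\frac1m\Big(\#\{i\ge1:\ V_i\text{ not fragile},\ f_2(V_i)<0\}+2\,\#\{\text{pairs with }G_{il}<0\}\Big).$$

With $\hat\tau=\hat\pi_-+\hat\pi_0\hat e$, the interval is
$$\hat I=\big[\hat\tau-8/h,\ \hat\tau+\hat\nu+8/h\big].\tag{3}$$

Its target is the error of the classifier fitted to all $n$ observations. The idea of pretesting and then bounding the unresolved points by their worst case is that of Laber and Murphy (2011). Here the worst case is taken over high points instead of points near the boundary.

### 3.2 Properties of the interval

Let $\nu(P)=\Pr\{k_0(U,U)>h\}$ be the probability that a new point is high.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $p$, $\lambda\ge0$ and $P$,*
$$\Pr(\tau\in\hat I)\ge1-C/h,\qquad \mathbb E|\hat I|=\nu(P)+16/h .$$
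*If $X$ lies in a subspace of dimension $p'\le p$, then*
$$\nu(P)\le\Big(1+\frac1h\Big)\frac{p'}{n-M+1}.\tag{4}$$

Coverage holds for every distribution, and the length adapts to the design.

**Corollary 3.2.** *We have $\mathbb E|\hat I|=O(n^{-1/330})$, whatever the distribution of $Y$ given $X$, in each of the following cases:*

1. *$\lambda>0$ and $\mathbb E\|X\|^2=O(\lambda)$, with $p$ arbitrary;*
2. *$X$ is centered normal with nonsingular covariance, and $\limsup p/n<1$.*

### 3.3 Least favorable alternatives

Short intervals can be made to fail with probability close to one.

**Theorem 3.3.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $p_0$ with the following property. If $p\wedge n\ge p_0$ and $\lambda\ge0$, then for every interval $I$ there is a distribution $P$ such that*
$$\Pr\Big(\tau\in I,\ \ |I|\le c\,\frac{p\wedge n}{n}\Big)\le\varepsilon .$$
*One can take $P$ to have balanced labels, with each class a mixture of two singular normal distributions, and such that some linear classifier has error at most $e^{-(p\wedge n)/10}$.*

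The difficulty therefore does not come from label noise or from the lack of a good linear rule. Poor prediction at the interpolation threshold, and under rapidly decaying spectra, is well known (Raudys and Duin 1998; Mallinar et al. 2022). The theorem shows that the resulting error can also be impossible to measure.

Together, Theorems 3.1 and 3.3 show that $\nu(P)$ governs the minimax length, also when $p$ exceeds $n$.

**Corollary 3.4.** *Fix $\alpha\in(0,1)$. Let $n$ be sufficiently large, $n^{-1/330}\le\nu_0\le1$ and $p\ge\nu_0n$. If both coverage and length are evaluated only over $\{P:\nu(P)\le\nu_0\}$, the minimax expected length is of order $\nu_0$, with constants depending only on $\alpha$.*

### 3.4 Choice of the tuning parameter

The integer $h$ controls both the leverage threshold and the accuracy. The block must be large enough for an anti-concentration argument, and small enough that its low points barely interact. We chose the powers of $h$ to keep the proof short. They are far too large for use at realistic sample sizes, and we make no claim about empirical performance.

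## 4 Discussion

In fixed dimension, points on the decision boundary make inference for the test error non-regular, but they affect it only at the scale $n^{-1/2}$. In proportional dimension their contribution to the error of least squares can still be estimated consistently. The persistent uncertainty comes from points that the fit nearly interpolates. Their mass is at most about $p/n$, and an error of that order is unavoidable.

Several questions remain. Theorem 2.1 determines the order of the optimal length but not its constant, and its bounds do not match when $p$ is much smaller than $n^{1-1/330}$. The least favorable distributions are extremely ill-conditioned, so the lower bound does not conflict with consistency results for regular designs. Finally, the upper bound uses exact identities for quadratic loss with a nonrandom penalty. It does not cover logistic loss, hinge loss or a penalty tuned on the data.

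## Appendix: Proofs

In Sections A.1–A.3, $C$ denotes an absolute constant, and $U_*$ is a new point independent of the sample. We use two published inequalities.

*Kolmogorov–Rogozin inequality* (Rogozin 1961). Let $D_1,\dots,D_N$ be iid, and suppose that every closed interval of length $x>0$ has probability at most $1-\vartheta$ under their common law. Then an interval of length $\ell\ge x$ contains $\sum D_j$ with probability at most $C\ell/(x\sqrt{N\vartheta})$.

*Dvoretzky–Kiefer–Wolfowitz inequality* (Massart 1990). The empirical distribution function of $m$ iid real variables differs from the true one by more than $x$ in supremum norm with probability at most $2e^{-2mx^2}$.

### A.1 Low points interact weakly

Let $S'=S\cup J$ be a disjoint union. Suppose that $\phi$, $v$ and all $U_j$, $j\in J$, lie in the range of $\Sigma_S$. Put $r_j^{S'}=1-f_{S'}(U_j)$. The normal equations give $\Sigma_S(\beta_{S'}-\beta_S)=\sum_{J}U_jr_j^{S'}$. This and the resolvent identity yield
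$$f_{S'}(\phi)=f_S(\phi)+\sum_{j\in J}k_S(\phi,U_j)\,r_j^{S'},\tag{A.1}$$
$$k_{S'}(\phi,v)=k_S(\phi,v)-\sum_{j\in J}k_S(\phi,U_j)\,k_{S'}(U_j,v).\tag{A.2}$$
In particular, with $K=(k_S(U_i,U_j))_{i,j\in J}$,
$$(I+K)\,r^{S'}=(1-f_S(U_j))_{j\in J},\qquad (I+K)\,(k_{S'}(U_j,v))_{j\in J}=(k_S(U_j,v))_{j\in J}.\tag{A.3}$$
Low points lie in the range of $\Sigma_S$ for every $S\supseteq S_0$, so these identities apply to them.

For low $v$ define
$$a(v)=\frac{1-f_1(v)}{1+k_1(v,v)} .$$
Since $k_1(v,v)\le k_0(v,v)\le h$, every near point satisfies
$$1/(4h)\le a(v)\le3/2.\tag{A.4}$$

**Lemma A.1.** *Let $\Delta=2h^{-80}$. There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le Ch^{-2}$ on which the following holds. Let $J$ be any set of low block indices and $S'=S_1\cup J$. Let $v$ be a low block point with index outside $J$, or $U_*$ if it is low. Then for all $j\in J$,*
$$|r_j^{S'}-a(U_j)|\le\Delta,\qquad |k_{S'}(U_j,v)|\le\Delta,\qquad |f_{S'}(v)-f_1(v)|\le\Delta .$$

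*Proof.* Add two independent points $U,U'$ to $S_0$, and let $H$ be the hat matrix of the enlarged sample. Since $0\preceq H\preceq I$, every row of $H$ has squared norm at most one. Exchangeability gives $\mathbb EH_{UU'}^2\le1/(n-M+1)$.

If both points are low, the corresponding $2\times2$ block of $H$ is $I-(I+K)^{-1}$, where $K$ is their $k_0$ matrix. Its off-diagonal entry is $k_0(U,U')/\det(I+K)$. Therefore
$$\mathbb E\big[k_0(U,U')^2;\ U,U'\text{ low}\big]\le(1+h)^4/(n-M+1).\tag{A.5}$$

Condition on the points in $S_0$ and on the indices and values of the high block points. The low points are then iid, with a second moment matrix $B$ supported on the range of $\Sigma_{S_0}$. We have
$$0\preceq B^{1/2}\Sigma_{S_1}^+B^{1/2}\preceq B^{1/2}\Sigma_{S_0}^+B^{1/2}.$$
The squared Frobenius norms of these two matrices are the conditional means of $k_1^2$ and $k_0^2$ at two independent low points. Hence (A.5) also holds for $k_1$ at any two distinct members of the block and $U_*$.

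Put $\delta=h^{-121}$. Let $\mathcal G$ be the event that

- $|k_1|\le\delta$ at every such pair of low points, and
- $\sum_{i\in\text{block}}(1-f(U_i))^2\le h^2M$.

The first condition fails with probability at most $CM^2\delta^{-2}h^4/n\le Ch^{-6}$. Comparison with $\beta=0$ shows that the full residual sum of squares is at most $n$. By exchangeability, the second condition fails with probability at most $h^{-2}$.

Work on $\mathcal G$, and let $\rho$ be the vector of values $1-f_1(U_j)$ over all low block indices. Applying (A.3) to the full sample gives
$$\|\rho\|\le(1+h+M\delta)\,h\sqrt M\le2h^2\sqrt M .$$
For any $J$, since $I+K\succeq I$, we get $\|r^{S'}\|\le\|\rho\|$, and so $\|r^{S'}\|_1\le2h^2M$. Row $j$ of the first identity in (A.3) now gives $|r_j^{S'}-a(U_j)|\le2h^2M\delta=\Delta$. Equation (A.1) gives the same bound for $|f_{S'}(v)-f_1(v)|$. The second identity in (A.3) gives $|k_{S'}(U_j,v)|\le\sqrt M\delta\le\Delta$. ∎

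### A.2 Which ties can occur

Let $\mathcal F$ be generated by the points in $S_0$, the types of all block points, and the values of the high and far block points. Given $\mathcal F$, the near points are iid from $Q=P(\,\cdot\mid\text{near})$.

In this section assume $\hat\pi_0\ge1/h$. Then $S_2$ contains $N\ge h^{37}$ near block points. Fix distinct $i,j\in\{1,\dots,m\}$, and suppose that $U_*$ is near. Define two events.

- $E_1(j)$ is the event that $|f_2(U_*)|\le4h^3|k_2(U_*,V_j)|$ and $|k_2(U_*,V_0)|<|k_2(U_*,V_j)|/(12h)$.
- Write $x(v)=(k_2(U_*,v),k_2(V_i,v))$. Then $E_2(i,j)$ is the event that $x(V_j)$ and $x(V_0)$ are linearly independent, and that $(f_2(U_*),f_2(V_i))$ is a linear combination of them with coefficients at most $96h^4$ in absolute value.

**Lemma A.2.** *If $E$ is either of these events, then $\Pr(E\cap\mathcal G\mid\mathcal F,U_*)\le Ch^{-8}$.*

Anti-concentration was used for leave-one-out estimates of additive rules by Devroye and Wagner (1979). Our score is only approximately additive, and the error in one large term can exceed all the small terms. We therefore expose the large terms in stages, in the spirit of the critical index method (Servedio 2007), and recompute the expansion at each stage.

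*Proof.* Condition on $\mathcal F$ and $U_*$, and for $E_2$ also on $V_i$. Call $V_j$ and $V_0$ the *probes*. Put
$$\theta=h^{-9},\qquad\Lambda=768h^5,\qquad\zeta=6hM\Delta=12h^{-40}.$$
Then $(16\Lambda+M)\zeta\le1/4$.

*The stages.* At the start of a stage, $J$ indexes the unexposed near block points in $S_2$, and $T=S_2\setminus J$. Given the history, these points and the probes are iid from a law $Q'$. Initially $|J|=N$ and $Q'=Q$. We stop if $|J|<N/2$.

Otherwise we choose a vector $\phi$, and a median $\mu$ under $Q'$ of
$$D(v)=a(v)\,k_T(\phi,v).$$
For $E_1$, take $\phi=U_*$ and any median. For $E_2$, take $\phi=U_*\cos\omega+V_i\sin\omega$, with $\omega$ chosen so that $\mu=0$ is a median. Such an $\omega$ exists: the two sets $\{\omega:Q'(\pm D\ge0)\ge1/2\}$ are closed, cover the circle and are antipodal images of each other, so they intersect.

Put $W=|D-\mu|$, and choose $q\ge0$ with $Q'(W>q)\le\theta\le Q'(W\ge q)$. Expose every remaining point, including the probes, at which $W>q$. For $l\in J$ write
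$$D_l=D(U_l),\qquad Z_l=(D_l-\mu)1_{W(U_l)>q},$$
and put
$$W^*=\max_{J}W(U_l),\qquad Z^*=\max_J|Z_l|,\qquad b=f_T(\phi).$$
Consider the events
$$A_1=\{\text{a probe is exposed}\},$$
$$A_2=\Big\{q>0,\ \big|b+\textstyle\sum_JD_l\big|\le16\Lambda q\Big\},$$
$$A_3=\Big\{Z^*>0,\ \big|b+|J|\mu+\textstyle\sum_JZ_l\big|\le Z^*/4\Big\}.$$
We continue to another stage only on $A_3\setminus A_1$. This event is determined by the exposed information, so the unexposed points are then iid from $Q'(\,\cdot\mid W\le q)$.

*On $E\cap\mathcal G$, one of $A_1,A_2,A_3$ occurs at every stage that is run.* Suppose that $A_1$ fails. For a probe $v$ put $\hat D(v)=a(v)k_2(\phi,v)$. By (A.1), (A.2), (A.4) and Lemma A.1,
$$\Big|f_2(\phi)-b-\sum_JD_l\Big|\le\zeta(|\mu|+W^*),\qquad|\hat D(v)-\mu|\le q+\zeta(|\mu|+W^*).\tag{A.6}$$
Both $E_1$ and $E_2$ imply
$$|f_2(\phi)|\le\Lambda\max_{\text{probes}}|\hat D|,\qquad\max_{\text{probes}}|\hat D|>0.\tag{A.7}$$

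Let $y=q+\zeta W^*$. We claim that $y>0$ and $|\mu|\le4y$. For $E_2$ this follows from $\mu=0$, (A.6) and (A.7). For $E_1$, (A.4) gives $|\hat D(V_0)|<|\hat D(V_j)|/2$. Then (A.6) gives $|\mu|<3(y+\zeta|\mu|)$, and hence $|\mu|<4y$.

It follows that $\zeta(|\mu|+W^*)\le2y$, and that $|\hat D|\le7y$ at both probes. Thus
$$\Big|b+\sum_JD_l\Big|\le8\Lambda y .$$
If $\zeta W^*\le q$, then $A_2$ occurs. If $\zeta W^*>q$, then $Z^*=W^*>0$ and
$$\Big|b+|J|\mu+\sum_JZ_l\Big|\le16\Lambda\zeta W^*+Mq\le(16\Lambda+M)\zeta Z^*,$$
so $A_3$ occurs.

*Probabilities at one stage.* All of these are conditional on the history. Clearly $\Pr(A_1)\le2\theta$.

If $q>0$, one of the sets $\{D\ge\mu+q\}$ and $\{D\le\mu-q\}$ has mass at least $\theta/2$. The opposite closed half-line at $\mu$ has mass at least $1/2$. Every interval of length $q/2$ misses one of these two sets. The Kolmogorov–Rogozin inequality gives
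$$\Pr(A_2)\le C\Lambda/\sqrt{N\theta}\le Ch^{-9}.$$

For $A_3$, let $(Z_l')$ be an independent copy of $(Z_l)$, and let $Z^{**}$ be the largest absolute value in the two sequences. With probability at least $1-2\theta$, each sequence vanishes at the first index where the other attains its largest absolute value. In that case $\max|Z_l-Z_l'|\ge Z^{**}$. By symmetry of the sign of the largest difference,
$$\Big|\sum(Z_l-Z_l')\Big|\ge\max|Z_l-Z_l'|$$
with probability at least $1/2$. But if both copies satisfy $A_3$, the left side is at most $Z^{**}/2$, and $Z^{**}>0$. Hence $\Pr(A_3)^2\le1/2+2\theta$, and $\Pr(A_3)\le3/4$.

*Conclusion.* Run at most $h$ stages. The expected number of exposed points of $S_2$ is at most $h\theta N$, so we stop because $|J|<N/2$ with probability at most $2h\theta$. Therefore
$$\Pr(E\cap\mathcal G)\le2h\theta+h(2\theta+Ch^{-9})+(3/4)^h\le Ch^{-8}.\qquad∎$$

### A.3 Proof of Theorem 3.1

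Call a far point $u$ *regular* if $f(u)$ and $f_1(u)$ have the same sign. When $\hat\pi_0\ge1/h$, call a near point $u$ regular in the following cases.

- It is not fragile, and $1_{f(u)<0}=1_{f_2(u)<0}$.
- It is fragile, and for every $V_i$ in its class and every $j\in\{1,\dots,m\}\setminus\{i\}$,
$$|\kappa(u,V_j)-\kappa(V_i,V_j)|\le|g(u)-g(V_i)|/(4m).\tag{A.8}$$

When $\hat\pi_0<1/h$, call all near points regular. Let $\iota$ be the $P$-mass of the irregular low points.

*Irregular points are rare.* Work on $\mathcal G$. By Lemma A.1, a far $U_*$ is regular, and $|r_j|\le2$ for all $j$.

Suppose that $U_*$ is near, irregular and not fragile. By (A.1), some $j$ has $k_2(U_*,V_j)\ne0$ and
$$|f_2(U_*)|\le2(m+1)|k_2(U_*,V_j)|\le4h^3|k_2(U_*,V_j)|.$$
Since $U_*$ is not fragile, $w(U_*)<|k_2(U_*,V_j)|/(12h)$. Thus $j\ne0$ and $E_1(j)$ occurs.

Suppose instead that $U_*$ is fragile and that (A.8) fails for $(i,j)$. If $|\kappa(U_*,V_j)|>12h$, then $E_1(j)$ occurs. Otherwise let $s=\pm1$ be the sign of the class, and solve
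$$\big(g(U_*),g(V_i)\big)=b_1\big(\kappa(U_*,V_j),\kappa(V_i,V_j)\big)+b_2\,(s,s).$$
The failure of (A.8) makes the two vectors on the right linearly independent and gives $|b_1|<4m$. Then $|b_2|\le48h^4+4m\cdot12h=96h^4$. Multiplying the coordinates by $w(U_*)$ and $w(V_i)$ shows that $E_2(i,j)$ occurs.

Lemmas A.1 and A.2 now give $\mathbb E\iota\le Ch^{-2}+Cm^2h^{-8}\le Ch^{-2}$. Hence $\iota\le1/h$ with probability at least $1-C/h$.

*Sampling errors.* The proportions $\hat\nu,\hat\pi_-,\hat\pi_0$ differ from the $P$-masses of the corresponding sets by at most $2/\sqrt M$ in $L^2$. To see this, condition first on the points in $S_0$, and then also on the high block points; at each step the relevant counts are binomial. So all three errors are at most $1/h$ with probability at least $1-C/h$.

Given $\mathcal F$, the points in $S_2$ and $V_0$, the points $V_1,\dots,V_m$ are iid from $Q$, while $g$ and the two classes are fixed. Consider the sets
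$$\{\text{not fragile},\ f_2<0\},\qquad\{\text{class }s,\ g\le x\},\qquad\{\text{class }s,\ g<x\},$$
for $s=\pm1$ and $x\le\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical masses are all within $1/h$ of their $Q$-masses with probability at least $1-6e^{-2h}$. From now on assume all of these bounds, together with $\iota\le1/h$.

*Locating the threshold.* Let $u$ be a regular fragile point and $(V_i,V_l)$ a pair in its class. Put $d_i=g(u)-g(V_i)$ and $d_l=g(u)-g(V_l)$. The terms with $j=0$ in (1) and (2) agree. Outside an event of probability $Ch^{-2}$ we have $|r_j|\le2$ for all $j$, and then (A.8) gives
$$\Big|G(u)-G_{il}-\frac{d_i+d_l}2\Big|\le\frac{|d_i|+|d_l|}2 .$$
So $G(u)\ge G_{il}$ if $d_i,d_l\ge0$, and $G(u)\le G_{il}$ if $d_i,d_l\le0$.

Suppose that the class has $e$ pairs with $G_{il}<0$, and write $g_{(1)}\le g_{(2)}\le\cdots$ for its sorted values.

- If $e\ge1$, some negative pair occupies position $e$ or higher among the pairs. Hence every regular $u$ in the class with $g(u)\le g_{(2e-1)}$ is misclassified. The set $\{g\le g_{(2e-1)}\}$ in this class has empirical mass at least $(2e-1)/m$.
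- If there is a nonnegative pair, one occupies position $e+1$ or lower. Hence every misclassified regular $u$ in the class has $g(u)<g_{(2e+2)}$. This set has empirical mass at most $(2e+1)/m$.
- If there is no nonnegative pair, the entire class has empirical mass at most $(2e+1)/m$.

Summing over the two classes and the non-fragile points,
$$|\hat e-Q(f<0)|\le3/h+2/m+Q(\text{irregular}).$$
Multiplying by $P(\text{near})$ and adding the far points gives
$$|\hat\tau-P(\text{low},\ f<0)|\le5/h+2/m+\iota\le7/h .$$
If $\hat\pi_0<1/h$, the bound $7/h$ holds because $P(\text{near})\le2/h$. Finally, $0\le P(\text{high},\ f<0)\le\hat\nu+1/h$. This proves the coverage statement.

*Length.* The formula for $\mathbb E|\hat I|$ follows from $\mathbb E\hat\nu=\nu(P)$. A high point added to $S_0$ has leverage at least $h/(1+h)$. The $n-M+1$ leverages are exchangeable and sum to at most $p'$. Markov's inequality gives (4). ∎

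### A.4 Proof of Theorem 3.3

It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. Put
$$d=\min(p,\lfloor n/2\rfloor)-1,\qquad\pi=\frac d{2n},\qquad\eta=(d/2)^{-1/2}.$$
For $p\wedge n\ge20$ we have $d\ge2(p\wedge n)/5$, so $\pi\ge(p\wedge n)/(5n)$.

*The distributions.* Let $\xi\sim N(0,I_d)$. Given nonzero numbers $s_j$ and vectors $L_j\in\mathbb R^{j-1}$, define
$$o_1=1-\eta\xi_1,\qquad o_j=s_j\xi_j+\sum_{i<j}L_{ji}\,o_i\quad(2\le j\le d).$$
For small $t>0$ let
$$U=t^{-2d-1}\times\begin{cases}(0,\ to_1,\ t^2o_2,\ \dots,\ t^do_d)&\text{with probability }\pi\quad\text{(type A)},\\[2pt](1,\ t^{d+1}\xi)&\text{with probability }1-\pi\quad\text{(type B)}.\end{cases}$$
Pad $U$ with zeros to dimension $p$. Let $Y$ be an independent fair sign and $X=YU$. Each class is a mixture of two normal laws. One linear score equals $1-\eta\xi_1$ on type A and $1+t^d\xi_1$ on type B. For $t^d\le\eta$, its error is at most $\Phi(-1/\eta)\le e^{-d/4}\le e^{-(p\wedge n)/10}$.

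We place independent priors on the parameters. Each $s_j$ has a fair sign, $\log|s_j|$ is uniform on $[-\sigma,\sigma]$, and $L_j\sim N(0,R_j^2I)$. The constants will be chosen in the order $\sigma,R_2,\dots,R_d,t$. Diffuse priors on triangular transformations are a classical device from invariant decision theory.

Let $N$ be the number of type A points in the sample. It has mean $d/2$ and variance at most $d/2$. For large $d$ we have $2\le N\le d$ with probability at least $1-\varepsilon$, and we condition on this event below. Let $\Xi$ be the $N\times N$ matrix whose rows hold the first $N$ latent coordinates of these points.

*Step 1: the fit interpolates with exactly $N$ features.* Write $b_0=t^{-2d-1}\beta_0$ and $b_j=t^{j-2d-1}\beta_j$. Apart from the padded coordinates, which do not affect scores, the objective is
$$\sum_{\text{A}}\Big(1-\sum_{j=1}^db_jo_j\Big)^2+\sum_{\text{B}}\Big(1-b_0-\sum_{j=1}^dt^{d+1-j}b_j\xi_j\Big)^2+\lambda\sum_{j=0}^dt^{4d+2-2j}b_j^2 .$$
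Fix the parameters and all latent variables, and let $t\to0$.

Almost surely, a unique combination of $o_1,\dots,o_N$ equals one at all the type A points. With these coefficients, $b_0=1$ and $b_j=0$ for $j>N$, the objective is $O(t^{2(d+1-N)})$. The same bound therefore holds for each of the three sums at the minimizer.

There are at least $d+1$ type B points. So the second sum is almost surely a positive definite quadratic form in $1-b_0$ and the numbers $t^{d+1-j}b_j$, and all of these are $O(t^{d+1-N})$. It follows that $b_j\to0$ for $j>N$, and that the score of a new type B point tends to one. The first sum then forces $(b_1,\dots,b_N)$ to converge to the interpolating coefficients.

The span of $o_1,\dots,o_N$ is that of $1-\eta\xi_1,\xi_2,\dots,\xi_N$. With $z=\Xi^{-1}\mathbf 1$, the limiting type A score is therefore
$$\frac{z_1-\eta\sum_{j\le N}z_j\xi_j}{z_1-\eta},$$
since this function lies in the span and equals one on the sample. At a new point it is a nondegenerate normal variable. Let $T=T(\Xi)$ be the probability that it is negative. Then, almost surely,
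$$\tau/\pi\to T\quad(t\to0),\qquad\min(T,1-T)=\Phi\Big(-\frac{|z_1|}{\eta\|z\|}\Big).\tag{A.9}$$

*Step 2: the last column of $\Xi$ affects $T$.* Replace that column by an independent standard normal vector $\xi'$, and denote the resulting quantities by $z'$ and $T'$.

Project the columns of the $N\times(N+1)$ matrix $[\Xi,\xi']$ onto $\mathbf 1^\perp$. In an orthonormal basis the result is an $(N-1)\times(N+1)$ standard normal matrix, so its kernel is a uniformly random plane. This plane contains
$$(z_1,\dots,z_N,0)\qquad\text{and}\qquad(z_1',\dots,z_{N-1}',0,z_N').$$
Represent it as $\{(\psi_i^tx)_{i\le N+1}:x\in\mathbb R^2\}$, with $\psi_i$ iid $N(0,I_2)$. Up to scale, the two vectors correspond to unit vectors $e\perp\psi_{N+1}$ and $e'\perp\psi_N$.

As $d\to\infty$ we have $N\eta^2\to1$ in probability, uniformly in $n$. The law of large numbers gives
$$\Big(\frac{|z_1|}{\eta\|z\|},\ \frac{|z_1'|}{\eta\|z'\|}\Big)\rightsquigarrow\big(|\psi_1^te|,\ |\psi_1^te'|\big),$$
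where $\psi_1,e,e'$ are independent and $e,e'$ are uniform on the circle. The two limiting coordinates differ almost surely. Since $x\mapsto\min(x,1-x)$ is 1-Lipschitz, (A.9) yields $c_0>0$ and $d_0$, depending only on $\varepsilon$, such that
$$\Pr(|T-T'|\le c_0)\le\varepsilon^2\qquad(d\ge d_0).\tag{A.10}$$

*Step 3: the sample hides that column.* Fix $N$. Let $O$ be the $N\times(N-1)$ matrix of sampled values of $o_1,\dots,o_{N-1}$. Let $v$ be a unit vector, determined by $O$, orthogonal to its columns. Write $\xi^{(N)}$ for the last column of $\Xi$, which is independent of $O$. The vector of sampled values of $o_N$ is
$$s_N\,(v^t\xi^{(N)})\,v+O\big(L_N+s_NO^+\xi^{(N)}\big).\tag{A.11}$$
Given $(\Xi,O)$, we compare its law with that of $s_Nv+OL_N$.

Multiplying $s_N$ by $x\neq0$ changes its law by at most $|\log|x||/(2\sigma)$ in total variation. Since $v^t\xi^{(N)}\sim N(0,1)$, one choice of $\sigma$ makes the expected change at most $\varepsilon/2$ for every $N$.

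The law of the shift $s_NO^+\xi^{(N)}$ does not depend on $R_N,\dots,R_d$. We can therefore choose $R_2,\dots,R_d$ successively so that, for every $N$, this shift changes the law of $L_N$ by at most $\varepsilon/2$ in expected total variation.

The rest of the training set is generated from the sampled values of $o_1,\dots,o_N$ and from independent randomness. That randomness consists of the later parameters and latent columns, the type B points and the labels. Replacing (A.11) by $s_Nv+OL_N$ thus changes the joint law of $\Xi$ and the training set by at most $\varepsilon$ in total variation, for every $t$. Under the modified law, given $N$, the column $\xi^{(N)}$ is standard normal and independent of the training set and the other columns of $\Xi$, taken together.

*Step 4: conclusion.* Let $I'$ be any interval of length $c_0$ computed from the training set. Under the modified law, condition on $N$, $I'$ and the first $N-1$ columns of $\Xi$. Then $T$ and $T'$ are iid, so Jensen's inequality and (A.10) give
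$$\Pr(T\in I')^2\le\Pr(T\in I',\ T'\in I')\le\varepsilon^2 .$$
Under the original law, therefore, $\Pr(T\in I')\le2\varepsilon$.

By (A.9), we can choose $t$ so that $\Pr(|\tau/\pi-T|>c_0/4)\le\varepsilon$. Given $I$, let $I'$ have length $c_0$ and the same center as $I/\pi$, with any center if $I$ is unbounded or empty. If $\tau\in I$, $|I|\le c_0\pi/2$ and $|\tau/\pi-T|\le c_0/4$, then $T\in I'$. Restoring the event $N\notin[2,d]$, we obtain
$$\Pr\big(\tau\in I,\ |I|\le c_0\p\,/2\big)\le4\varepsilon,$$
where $c_0\p$ stands for $c_0\pi$. This probability is an average over the prior, so the bound holds for some value of the parameters. Taking $c=c_0/10$ completes the proof. ∎

### A.5 Remaining proofs

*Theorem 2.1.* For the lower bound, apply Theorem 3.3 with $\varepsilon=(1-\alpha)/2$. An interval with coverage $1-\alpha$ then has length greater than $c(p\wedge n)/n$ with probability at least $(1-\alpha)/2$.

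For the upper bound, use (3) if $p\le n$ and $h$ is large enough that Theorem 3.1 gives coverage $1-\alpha$. By (4), its expected length is at most $p/n+C/h$. Otherwise use $[0,1]$ and enlarge $C$. ∎

*Corollary 3.2.* In the first case $k_0(U,U)\le\|X\|^2/\lambda$. In the second case $k_0(U,U)$ does not involve the labels, and the mean of the inverse Wishart distribution gives $\mathbb Ek_0(U,U)\le p/(n-M-p-1)$. In both cases Markov's inequality gives $\nu(P)=O(1/h)$. ∎

*Corollary 3.4.* The upper bound follows from Theorem 3.1. For the lower bound, apply Theorem 3.3 in dimension $\lfloor\nu_0n/2\rfloor$ and pad the features with zeros. By (4), the resulting distributions satisfy $\nu(P)\le\nu_0$. ∎
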